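\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\T{\mathbb T}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\fout{f^*_{\rightarrow}}
\def\fin{f^*_{\leftarrow}}
\def\qf{q_{\rightarrow}}
\def\qb{q_{\leftarrow}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\ELBO{\mathrm{ELBO}}
\def\poly{\mathrm{poly}}
\def\U{\mathcal U}

\title{Ergodic Generative Flows Match Every Variational Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ergodic Generative Flows (EGFs) sample by applying a few fixed transformations under a learned policy, and their likelihood costs a few network evaluations. Their universality theorems bound neither the size of the network nor the amount of data, and leave open whether they can work in high dimension. We show that four explicit affine moves on the torus $\T^d$ suffice to match any latent-variable model with a tractable encoder, including quantized variational autoencoders and diffusion models. From such a model we build a ReLU flow of polynomial size and polynomial sampling time, with no flow-matching defect. Outside an exponentially small set, its \emph{exact} log-likelihood is at least the model's evidence lower bound minus $\varepsilon$, however large the variational gap. We then prove that minimizing a pathwise version of the KL-weakFM loss competes with the best such model from polynomially many samples, whereas a uniformly sampled penalty can need exponentially many. Finally, in fixed dimension, on tori and on spheres with any symmetric set of rotations generating a dense group, a convex instance of the original loss attains the minimax rate for H\"older densities up to a logarithm, with expected sampling time bounded independently of the accuracy.
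\end{abstract}

\section{Introduction}

A likelihood-based generative model must draw samples and must assign a density to the data. Autoregressive models and normalizing flows compute that density exactly, and pay with constraints on their architecture. Variational autoencoders \citep{kingma2014} and diffusion models \citep{ho2020} use latent variables freely, and settle for an evidence lower bound (ELBO).

Generative Flow Networks (GFNs) \citep{bengio2021} offer a third route. A GFN describes how mass moves between states, and the density of its sampler is the mass left behind at each state. \citet{egf} made this density tractable on manifolds by allowing only finitely many moves. They proved that the resulting Ergodic Generative Flows (EGFs) are universal on tori and spheres with four moves. They also introduced the KL-weakFM loss, which trains a flow from samples without a separate reward model.

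Three questions decide whether this route leads beyond low dimension, which is the first limitation that \citet{egf} list. First, what does the restriction to a few moves cost? A diffusion model makes a continuum of choices at each step and never computes its intermediate marginals. An EGF has four choices and must compute all of its flows. Second, can the loss be estimated from a reasonable number of samples? Its known guarantees \citep{egf,brunswic2026} concern the population loss. Third, do trajectories stay short as the sampler becomes accurate?

We answer these questions for imitation learning. The main idea is that \emph{weak} flow matching, which forbids creating mass but allows leaving it behind, is exactly the inequality that partial ELBOs satisfy.

\medskip\noindent\textbf{Main contributions}:
\begin{enumerate}
\item In every dimension, four fixed affine moves and a network of polynomial size turn the ELBO of any variational model into an exact likelihood, with an exact sampler (Theorem~\ref{thm:main}).
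\item A pathwise KL-weakFM loss satisfies an oracle inequality against all variational models of a given size, with polynomial sample complexity (Theorem~\ref{thm:learn}). Sampling the penalty uniformly does not suffice (Proposition~\ref{prop:fail}).
\item In fixed dimension, the original loss is minimax optimal up to a logarithm, with convex training and bounded expected sampling time (Theorem~\ref{thm:minimax}). No spectral gap is assumed.
\end{enumerate}

\section{Preliminaries: EGFs for Imitation Learning}

The state space $\mathcal S$ is the torus $\T^d=\mathbb R^d/\mathbb Z^d$ or the sphere $\mathbb S^d$, with $d\geq2$. The uniform probability $\lambda$ is the initial distribution, and we identify measures with their densities against it. The moves $\Phi_1,\dots,\Phi_p$ are diffeomorphisms preserving $\lambda$.

We describe a \emph{flow} by a bounded measurable map $u:\mathcal S\to\mathbb R_+^p$, where $u_i(y)$ is the mass sent from $y$ to $\Phi_i(y)$. Set
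\begin{equation}
\fout=\sum_i u_i,\qquad \fin=\sum_i u_i\circ\Phi_i^{-1},\qquad e_u=1+\fin-\fout .
\end{equation}
In the notation of \citet{egf}, the forward policy is $u_i/\fout$, the implied terminal density $\widehat f_{\mathrm{term}}$ is the positive part $e_u^+$, and the \emph{defect} $\delta f_{\mathrm{init}}$ is the negative part $e_u^-$. Always $\int e_u\,d\lambda=1$, and computing $e_u(y)$ takes $p+1$ evaluations of $u$. Put
\[
Z=\fout+e_u^+=1+\fin+e_u^- .
\]
The sampler starts at $s_1\sim\lambda$. At $s_t$ it stops with probability $e_u^+/Z$, and applies $\Phi_i$ with probability $u_i/Z$. Let $\tau$ be the stopping time and $\nu_u$ the law of $s_\tau$. We use the sampling theorem in the following form, whose short proof is recalled in Appendix~\ref{app:fund}.

\begin{theorem}[\citealp{bengio2021,brunswic2024,egf}]\label{thm:sampling}
For every flow, $\E\tau\leq1+\int\fout\,d\lambda$ and $\nu_u\leq e_u^+$. If $e_u\geq0$, then $\nu_u=e_u$.
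\end{theorem}

Given independent samples $y_1,\dots,y_n$ of the target $\kappa$ and $y'_1,\dots,y'_n$ of $\lambda$, the empirical KL-weakFM loss with uniform training distribution and weight $b\geq2$ is
\begin{equation}\label{eq:loss}
\widehat{\mathcal L}(u)=\frac bn\sum_{i=1}^n e_u^-(y_i')-\frac1n\sum_{i=1}^n\log e_u^+(y_i).
\end{equation}
The existing theory has three limitations.

\smallskip\noindent\textbf{Limitation 1:} The universal flows of \citet{egf} sum the target over all words in the moves up to some length. Even with a spectral gap, this involves exponentially many terms in $d$ when the target occupies a fraction $2^{-d}$ of the space.

\smallskip\noindent\textbf{Limitation 2:} Only the penalty in \eqref{eq:loss} keeps $e_u^+$ normalized. A flow may create mass on a set that no $y_i'$ visits.

\smallskip\noindent\textbf{Limitation 3:} Under ergodicity alone, the total mass of the universal flows, which is what bounds $\E\tau$, may diverge as their error tends to zero.

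\section{Expressivity and Learning of Ergodic Generative Flows}

Let $\varphi=(\sqrt5-1)/2$. On $\T^d$ we always use the four moves
\begin{equation}\label{eq:moves}
\begin{aligned}
\Phi_1(y)&=(y_2,\dots,y_d,y_1), &\qquad \Phi_2(y)&=(y_2,y_1,y_3,\dots,y_d),\\
\Phi_3(y)&=(y_2-y_1,y_2,\dots,y_d), &\qquad \Phi_4(y)&=(\varphi/2-y_1,y_2,\dots,y_d).
\end{aligned}
\end{equation}
The group they generate contains a dense set of translations (Lemma~\ref{lem:words}), so it is ergodic.

A \emph{network of size $S$} takes $y\in[0,1)^d$ as input and has at most $S$ nodes. Each node computes $w_1v+w_2v'+w_3$, or its positive part, from two inputs or earlier nodes $v,v'$. The weights lie in $\{0,\pm\frac12,\pm1,\varphi\}$. The last four nodes are positive parts and give $u$. For $S\geq d$ there are $e^{O(S\log S)}$ such networks. Outside Section~\ref{sec:minimax} and Appendix~\ref{app:minimax}, all constants and polynomials are universal.

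Sections~\ref{sec:main}, \ref{sec:learn} and~\ref{sec:minimax} treat the three limitations in order. Proofs are in the appendices.

\subsection{Exact Likelihoods From Variational Bounds}\label{sec:main}

\begin{definition}[Variational model]
Let $m=dk$ with $k\geq1$, and let $x(y)\in\{0,1\}^m$ list the first $k$ binary digits of each coordinate of $y\in\T^d$. A variational model on $K=m+M$ bits consists of:
\begin{itemize}
\item a \emph{generator} $\qf(x,z)$, a law on $\{0,1\}^m\times\{0,1\}^M$ that draws its $K$ bits in a fixed order;
\item an \emph{encoder} $\qb(z|x)$, which draws the $M$ latent bits in a fixed, possibly different, order.
\end{itemize}
It has size $s\geq K$ if each probability of a bit given the preceding ones is a multiple of $2^{-s}$ computed by a Boolean circuit of size at most $s$. We set
\[
\ELBO(y)=\E_{z\sim\qb(\cdot|x(y))}\log\frac{2^m\qf(x(y),z)}{\qb(z|x(y))},\qquad
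\Delta_\kappa=\E_{y\sim\kappa}\big[\log\kappa(y)-\ELBO(y)\big].
\]
\end{definition}

The excess loss $\Delta_\kappa$ is the KL divergence from $\kappa$ to the model plus the variational gap. The definition covers autoregressive models ($M=0$) and discrete normalizing flows (deterministic encoder). Once their variables are quantized, it covers hierarchical autoencoders and diffusion models, where $z$ is the whole noising trajectory.

\begin{theorem}\label{thm:main}
Consider a variational model of size $s$ on $K$ bits. Let $\varepsilon\in(0,1)$ and let $r\geq1$ be an integer. There are a network $u$ of size $\poly(s,r,1/\varepsilon)$ and a set $G\subset\T^d$ with $\lambda(G)\geq1-2^{-r}$ such that:
\begin{enumerate}
\item[(i)] $e_u\geq0$ everywhere, so the sampler has density exactly $e_u$;
\item[(ii)] $\log e_u(y)\geq\ELBO(y)-\varepsilon$ for every $y\in G$;
\item[(iii)] $\E\tau\leq CK(K+r)$, and $\Prob(\tau>T)\leq\exp\big(-\varepsilon T/(CK(K+r))\big)$ for every integer $T\geq0$.
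\end{enumerate}
If a family of $2^N$ models is given by the same circuits with $N\leq s$ additional input bits, then its networks can be chosen to differ in only $N$ weights.
\end{theorem}

The flow lives on the data space itself, with no additional coordinate and no time variable. Its sampling time depends on the number of bits of the model and not on the size of its circuits.

Two ideas drive the proof.

\textbf{Erasing the latent variables.} A flow can follow the generator and write down $(x,z)$, since the probabilities of prefixes are known. It must then forget $z$ one bit at a time. Exact flow matching would need the marginals $\qf(x,z_{\leq j})$, which are intractable. List $z$ in the order of the encoder and use instead
\begin{equation}\label{eq:partial}
V_0(x,z_{\leq j})=\qb(z_{\leq j}|x)\,\exp\E_{\qb}\Big[\log\frac{\qf(x,z)}{\qb(z|x)}\ \Big|\ x,z_{\leq j}\Big].
\end{equation}
Jensen's inequality gives $V_0(a)\leq V_0(a0)+V_0(a1)$, so erasing a bit creates no mass. The expectation in \eqref{eq:partial} is that of a logarithm and has polynomial range. A fixed list of random seeds therefore estimates it at all prefixes at once. A small margin at each step makes the estimated flow satisfy the inequality exactly.

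\textbf{Storing the latent variables.} The bits of $z$ are kept in the digits of $y$ that follow those of $x$. Changing a digit is a translation, and short words in the moves \eqref{eq:moves} approximate every translation. Translations commute, so the approximation errors do not accumulate along a trajectory.

\begin{corollary}\label{cor:kl}
Let $R\geq1$ be an integer with $\kappa\leq2^R$ and $\sigma:=2^{-R}\leq\varepsilon$. Let $u$ be the network of Theorem~\ref{thm:main} for $r=3R+K$. The flow $(1-\sigma)u$ has no defect, its sampler has density $\sigma+(1-\sigma)e_u$, and
\[
\KL\big(\kappa\,\|\,\sigma+(1-\sigma)e_u\big)\leq\Delta_\kappa+4\varepsilon .
\]
\end{corollary}
\begin{proof}
The map $u\mapsto e_u$ is affine, which gives the first two claims. Assume $\Delta_\kappa<\infty$. The complement $G^c$ contributes at most $2R\,2^{R-r}$ to the divergence. Since $-\log(1-\sigma)\leq2\varepsilon$, the set $G$ contributes at most
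\[
3\varepsilon+\Delta_\kappa+\int_{G^c}\kappa\,(\ELBO-\log\kappa)\,d\lambda .
\]
The last integrand is at most $e^{\ELBO}\leq2^K$. Finally, $(2R\,2^R+2^K)2^{-r}\leq2^{-R}\leq\varepsilon$.
\end{proof}

Only the logarithm $R$ of the density bound enters the size. Targets concentrated on a fraction $2^{-\poly(d)}$ of the torus are thus within the polynomial regime.

\subsection{Pathwise KL-WeakFM Loss and Learning Theorem}\label{sec:learn}

We first show that Limitation 2 is real. In high dimension, the loss \eqref{eq:loss} prefers a fixed flow that ignores the data to an exact sampler of the target.

\begin{proposition}\label{prop:fail}
There is a network $u^0$ of size $\poly(d)$ with the following property. For every target $\kappa\leq2$, every $b$ and every flow $u$ with $e_u\geq0$, we have $\widehat{\mathcal L}(u^0)<\widehat{\mathcal L}(u)$ with probability at least $1-7n2^{-d}$.
\end{proposition}

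The remedy is to follow the mass that reaches a data point back to its origin. The \emph{backward walk} starts at $\xi_1=y$. At $\xi_t$ it is absorbed with probability $1/(1+\fin(\xi_t))$, and moves to $\Phi_i^{-1}\xi_t$ with probability $u_i(\Phi_i^{-1}\xi_t)/(1+\fin(\xi_t))$. Let $\tau'$ be the index at which it is absorbed, and let $\omega$ be the sequence of uniform variables that drives it. For a horizon $T$, set
\begin{equation}\label{eq:W}
W_u(y,\omega)=\mathbf 1_{\tau'\leq T}\;e_u^+(y)\prod_{t\leq\tau'}\Big(1+\frac{e_u^-(\xi_t)}{1+\fin(\xi_t)}\Big)^{-1}.
\end{equation}

\begin{lemma}\label{lem:unbiased}
The measure $\Prob(s_\tau\in\cdot\,,\ \tau\leq T)$ has density $y\mapsto\E_\omega W_u(y,\omega)$.
\end{lemma}

With $\sigma=2^{-R}$ and independent seeds $\omega_i$, define the \emph{pathwise KL-weakFM loss}
\begin{equation}\label{eq:path}
\widehat{\mathcal L}_{\mathrm{path}}(u)=-\frac1n\sum_{i=1}^n\log\big(\sigma+(1-\sigma)W_u(y_i,\omega_i)\big).
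\end{equation}
Apart from the floor $\sigma$ and the horizon, this is the cross-entropy plus the penalty $\sum_t\log(1+e_u^-/(1+\fin))(\xi_t)$. Algorithm~1 of \citet{egf} also penalizes the defect along backward trajectories. Here the defect is measured relative to the inflow, which makes the loss a variational bound. Each term costs $O(T)$ network evaluations.

The associated \emph{guarded sampler} returns a uniform point with probability $\sigma$, and $s_{\min(\tau,T)}$ otherwise. Call its law $\bar\nu_u$.

\begin{theorem}\label{thm:learn}
Let $\kappa,R,\varepsilon$ be as in Corollary~\ref{cor:kl}. Consider a variational model on $K$ bits, and a finite class $\U$ of flows that contains its network from Theorem~\ref{thm:main} for $r=3R+K$. Let $T\geq CRK(K+R)/\varepsilon$, and let $\widehat u$ minimize $\widehat{\mathcal L}_{\mathrm{path}}$ over $\U$. For every $a\in(0,1)$,
\[
\E\,\KL(\kappa\,\|\,\bar\nu_{\widehat u})\leq\frac1{1-a}\Big(\Delta_\kappa+5\varepsilon+\frac{(1+R)\log|\U|}{a\,n}\Big).
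\]
\end{theorem}

Two choices of $\U$ are of interest.

\textbf{All networks of a given size.} The networks of size $\poly(s,R,1/\varepsilon)$ serve all variational models of size $s$ at once. Hence $\poly(s,R,1/\varepsilon)$ samples and sampling steps give an expected divergence of at most $(1+\varepsilon)\min\Delta_\kappa+O(\varepsilon)$, where the minimum is over those models. The learner need not know which kind of model fits the data.

\textbf{A given architecture.} For a family with $N$ bits of parameters we may take $\log|\U|\leq N\log2$, whatever $\varepsilon$ is. With $\varepsilon=1/n$ and $R\geq\log_2n$, the bound becomes $2\min\Delta_\kappa+O(RN/n)$. This is the usual oracle bound for ELBO maximization over the family, so passing to an EGF has no statistical cost.

\subsection{Minimax Rates on Tori and Spheres}\label{sec:minimax}

In fixed dimension the original loss suffices. Let $\mathcal H(\beta,C_0)$ be the set of probability densities with $\beta$-H\"older norm at most $C_0$ and $\kappa\geq1/C_0$. The minimax rate in total variation over such classes is $n^{-\beta/(2\beta+d)}$ \citep{tsybakov2009}.

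\begin{theorem}\label{thm:minimax}
Let $d\geq2$. Take $\T^d$ with the moves \eqref{eq:moves}, or $\mathbb S^d$ with any finite symmetric set of rotations generating a dense subgroup of $\mathrm{SO}_{d+1}(\mathbb R)$. Fix $\beta>0$, $C_0>1$ and $b\geq2$. There are constants $B,C$ and, for $n\geq2$, linear spaces $\mathcal V_n$ of trigonometric or spherical polynomials, of dimension at most $Cn^{d/(2\beta+d)}$, with the following property. Let $\widehat u$ solve the convex program
\[
\min\big\{\widehat{\mathcal L}(u)\ :\ u_i\in\mathcal V_n,\ 0\leq u_i\leq B\big\}.
\]
Then the sampler of $\widehat u$ has $\E\tau\leq1+pB$, and
\[
\sup_{\kappa\in\mathcal H(\beta,C_0)}\E\,\TV(\nu_{\widehat u},\kappa)\leq C\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)} .
\]
\end{theorem}

It is not known whether all dense sets of rotations have a spectral gap, and the theorem does not need one. Moving a component of frequency $2^j$ costs a power of $j$, while that component of a H\"older target has size $2^{-j\beta}$.

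\section{Related Work}

The closest works are \citet{egf} and \citet{brunswic2026}. The latter bounds the sampling error by the excess population KL-weakFM loss, proves universality in $L^p$ under summable mixing, and analyzes gradient descent on finite graphs. \citet{hu2026} also study the convergence of training, and \citet{maksimov2026} relate flows of least mass to optimal transport. We are not aware of earlier bounds on the network size or the sample complexity of EGFs.

That latent-variable models are GFNs at the level of trajectories is due to \citet{zhang2022} and \citet{malkin2023}, and Lemma~\ref{lem:unbiased} is an importance-sampling identity of that kind. This correspondence keeps the latent state space and leaves the state flows intractable. Theorem~\ref{thm:main} produces tractable state flows, on the data space and with four moves. The expectation in \eqref{eq:partial} is a value function of the encoder, in the spirit of the link between GFNs and entropy-regularized control \citep{tiapkin2024}.

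The distinction between generating a distribution and evaluating it goes back to \citet{kearns1994}. \citet{chewi2025} obtain approximate density estimates from score estimates. Here the computed density is exactly that of the sampler, and the model may be far from the target. Discarding mass to turn approximate counts into exact probabilities is an idea of \citet{jvv1986}. Erasing latent variables with the encoder is related to bits-back coding \citep{hinton1993} and to reversible computation \citep{bennett1973}.

Near-minimax rates are known for diffusion models \citep{oko2023}. Theorem~\ref{thm:minimax} gives such a rate for a sampler that has no discretization error and whose expected number of steps does not grow with $n$.

Several of our tools are classical. Fixing random seeds by a union bound is due to \citet{adleman1978}. Short words from hyperbolic matrices and Fibonacci expansions appear in \citet{lmr2000} and \citet{riley2005}. Digit extraction and folding by networks are from \citet{bartlett1998} and \citet{telgarsky2016}. The exponential-moment analysis of empirical minimizers follows \citet{barron1991} and \citet{zhang2006}.

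\section{Limitations and Future Work}

Theorem~\ref{thm:main} is a statement about polynomial complexity. Its networks read polynomially many digits of their input and have exponentially large Lipschitz constants. We have not optimized the polynomials, and we report no experiments. Which models can be matched by networks with polynomial Lipschitz constants for $\log u$ remains open.

Theorem~\ref{thm:learn} concerns a global minimizer over networks and does not show that gradient descent finds one. Training is convex in Theorem~\ref{thm:minimax}, but there the constants depend on the dimension.

Finally, the constructed flow matches the ELBO of the model and need not reproduce its generator. When the variational gap is large, most of its mass may stop at intermediate states. Its guarantee is the divergence bound of Corollary~\ref{cor:kl}.

\section{Conclusion}

Up to polynomial factors, restricting a generative flow to four fixed affine moves and an exact likelihood loses nothing against variational models, in size, in sampling time or in data. The inequality in weak flow matching is what makes this possible. In high dimension it should be enforced along backward trajectories, relative to the inflow.

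\section*{Impact Statement}

This work is theoretical, and we foresee no societal effects beyond those of generative modeling in general.

\appendix

\section{Fundamentals}\label{app:fund}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $\mu_N$ be the density of $\sum_{t\leq N}\Prob(\tau\geq t,\ s_t\in\cdot)$. Then $\mu_0=0$ and $\mu_{N+1}=1+\sum_i(\mu_Nu_i/Z)\circ\Phi_i^{-1}$. By induction, $\mu_N\leq1+\fin\leq Z$. Integrating gives the bound on $\E\tau$, and $\nu_u=\mu_\infty e_u^+/Z\leq e_u^+$. If $e_u\geq0$, both sides have integral one and so are equal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Fix $t\leq T$ and moves $i_1,\dots,i_{t-1}$. Parametrize the corresponding paths $s_1,\dots,s_t$ by their endpoint $y=s_t$. Since the moves preserve $\lambda$, the density of following the path and stopping at $y$ is
\[
e_u^+(y)\prod_{l<t}u_{i_l}(s_l)\Big/\prod_{l\leq t}Z(s_l).
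\]
The probability that the backward walk retraces these moves and is absorbed at $s_1$ is
\[
\prod_{l<t}u_{i_l}(s_l)\Big/\prod_{l\leq t}(1+\fin(s_l)).
\]
The first expression is the second times \eqref{eq:W}. Sum over $t$ and the moves.
\end{proof}

A \emph{word} is a composition of moves, without inverses. The next lemma lets a flow use a word as a single move.

\begin{lemma}\label{lem:macro}
Let $w=\Phi_{i_L}\cdots\Phi_{i_1}$ and $w_l=\Phi_{i_l}\cdots\Phi_{i_1}$, with $w_0$ the identity. For a function $g$ and $\theta\in(0,1]$, put $u_i=\sum_{l:\,i_l=i}\theta^l\,g\circ w_{l-1}^{-1}$. Then
\[
\fin-\theta^{-1}\fout=\theta^L\,g\circ w^{-1}-g .
\]
\end{lemma}
\begin{proof}
We have $\fin=\sum_{l=1}^L\theta^lg\circ w_l^{-1}$ and $\theta^{-1}\fout=\sum_{l=0}^{L-1}\theta^lg\circ w_l^{-1}$.
\end{proof}

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$.

\begin{lemma}\label{lem:words}
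For $t\in[0,1]$ and $P\geq1$ there are integers $a,a'$ of size $O(2^P)$ such that $t'=a\varphi-a'$ satisfies $|t'-t|\leq2^{-P}$. For every $i$, the translations by $\pm t'\mathbf e_i$ are words of length $O(P+d)$ in the moves \eqref{eq:moves}.
\end{lemma}
\begin{proof}
Let $F_l$ be the Fibonacci numbers. Since $|\varphi-F_{l-1}/F_l|<F_l^{-2}$ and $F_{l-1},F_l$ are coprime, the first $F_l$ multiples of $\varphi$ are $2/F_l$-dense modulo one. This gives $a\geq0$ and $a'$.

The moves $\Phi_2,\Phi_3,\Phi_4$ are involutions acting on $(y_1,y_2)$. We have $(\Phi_2\Phi_3)^3(y_1,y_2)=(-y_1,-y_2)$. Hence $(\Phi_4(\Phi_2\Phi_3)^3)^2$ is the translation by $\varphi\mathbf e_1$. The linear parts of $\Phi_3\Phi_4$ and $\Phi_3\Phi_4\Phi_2$ are respectively
\[
\begin{pmatrix}1&1\\0&1\end{pmatrix}\qquad\text{and}\qquad A=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Conjugating a translation by an affine map applies the linear part of that map to its vector.

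Write $a=\sum_{l\leq CP}c_lF_{l+1}$ with $c_l\in\{0,1\}$. As $A^l\mathbf e_1=(F_{l+1},F_l)$, Horner's scheme gives a word of length $O(P)$ for the translation by $\varphi\sum_lc_lA^l\mathbf e_1=\varphi(a,a'')$, where $a''$ is an integer. Conjugating by $\Phi_2$ gives $\varphi(a'',a)$. Conjugating again by $\Phi_3\Phi_4$ gives $\varphi(a''+a,a)$. The difference is $a\varphi\mathbf e_1$. All these words involve only involutions, so their inverses are words of the same length. Conjugation by a power of $\Phi_1$, which has order $d$, costs $d$ more moves and replaces $\mathbf e_1$ by $\mathbf e_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first build a flow on the cube $\{0,1\}^K$, then place it in the torus. Write $c^j$ for $c$ with bit $j$ flipped.

\begin{definition}
A \emph{chain} of length $H\geq1$ is a sequence $\rho_0,\dots,\rho_H:\{0,1\}^K\to\mathbb R_+$, with indices $j_1,\dots,j_H$, such that for all $c$ and $1\leq t\leq H$,
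\begin{equation}\label{eq:chain}
\rho_t(c)+\rho_t(c^{j_t})\leq\rho_{t-1}(c)+\rho_{t-1}(c^{j_t}).
\end{equation}
It has size $S\geq K+H$ if circuits of size $S$ compute the exact fixed-point binary expansions of the $\rho_t$, with at most $S$ digits.
\end{definition}

\subsection{From a Variational Model to a Chain}

\begin{lemma}\label{lem:cube}
For a variational model of size $s$ and $\varepsilon\in(0,1)$, there is a chain of length $H=K+M$ and size $\poly(s,1/\varepsilon)$ with $\rho_0=1$ and
\[
\log\rho_H(x(y),z)\geq\ELBO(y)-\varepsilon/2\qquad\text{for all }y,z.
\]
For a family of models as in Theorem~\ref{thm:main}, the circuits are common and take the $N$ parameter bits as inputs.
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $\epsilon_0\in(\varepsilon/(16K),\varepsilon/(8K)]$ be a power of two. Replace each conditional probability $\pi$ of the generator by $(1-\epsilon_0)\pi+\epsilon_0/2$. The new generator is at least $(1-\epsilon_0)^K\geq e^{-\varepsilon/4}$ times the old one, so the ELBO drops by at most $\varepsilon/4$. From now on $\qf$ is the new generator. Whenever $\qb(z|x)>0$,
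\[
\big|\log(\qf(x,z)/\qb(z|x))\big|\leq\Lambda:=K\big(s+\log(2/\epsilon_0)\big).
\]

\emph{Partial ELBOs.} List $z$ in the order of the encoder. For a prefix $a=(x,z_{\leq j})$, write $\qb(a)=\qb(z_{\leq j}|x)$. If $\qb(a)>0$, let $D(a)$ be the conditional expectation in \eqref{eq:partial}, and put $V_0(a)=\qb(a)e^{D(a)}$. Otherwise put $V_0(a)=0$. For $j<M$, $D(a)$ is the average of $D(a0)$ and $D(a1)$ under the encoder. Convexity of the exponential gives
\begin{equation}\label{eq:jensen}
V_0(a)\leq V_0(a0)+V_0(a1).
\end{equation}
For $j=M$ we have $V_0(x,z)\leq\qf(x,z)$.

\emph{Fixing the seeds.} Let $\zeta=\varepsilon/(4(2M+1))$. A seed of $sM$ fair bits completes any prefix according to the encoder. Average $\log(\qf/\qb)$ over the completions given by $n_0$ independent seeds. By Hoeffding's inequality, the average differs from $D(a)$ by more than $\zeta/2$ with probability at most $2\exp(-n_0\zeta^2/(8\Lambda^2))$. There are at most $2^{K+1}$ prefixes and $2^N$ parameter values. So for some $n_0=O((K+N)\Lambda^2/\zeta^2)$, one list of seeds is accurate for all of them. We wire this list into the circuit.

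The nonzero values of $V_0$ have logarithms of polynomial size. Logarithms and exponentials can therefore be evaluated with polynomially many digits to the accuracy required below. For $j<M$ we obtain a dyadic number $V(a)$, computed by a circuit of size $\poly(s,1/\varepsilon)$, such that
\begin{equation}\label{eq:margin}
e^{-2\zeta(M-j)-\zeta}\,V_0(a)\leq V(a)\leq e^{-2\zeta(M-j)+\zeta}\,V_0(a).
\end{equation}
For $j=M$ put $V(x,z)=\qf(x,z)$, which satisfies the lower bound in \eqref{eq:margin}. Now \eqref{eq:jensen} and \eqref{eq:margin} give, for every $j<M$,
\begin{equation}\label{eq:sub}
V(a)\leq e^{-2\zeta(M-j-1)-\zeta}\big(V_0(a0)+V_0(a1)\big)\leq V(a0)+V(a1).
\end{equation}

\emph{The chain.} For $0\leq t\leq K$, let $\rho_t(c)$ be $2^t$ times the $\qf$-probability of the first $t$ bits of $c=(x,z)$, in the order of the generator. This is a dyadic number computed exactly, and \eqref{eq:chain} holds with equality for the $t$-th bit in that order. For $0\leq j\leq M$ put
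\[
\rho_{K+M-j}(x,z)=2^{m+j}\,V(x,z_{\leq j}).
\]
The two definitions agree at $t=K$. At $t=K+M-j$ with $j<M$, inequality \eqref{eq:chain} for the bit $z_{j+1}$ is \eqref{eq:sub}. Finally, $\rho_H=2^mV(x)\geq e^{-\varepsilon/4}2^mV_0(x)$, and $\log(2^mV_0(x))$ is the ELBO of the smoothed model.
\end{proof}

\subsection{From a Chain to a Network}

Let $K=dk'$. Identify $c\in\{0,1\}^K$ with the dyadic cell of $\T^d$ whose $i$-th coordinate begins with the digits $c_{i,1},\dots,c_{i,k'}$. Fix $r\geq1$, and let $\gamma$ be the largest power of two with $\gamma\leq2^{-k'-r}/(10d)$. Put
\[
\mathrm{dist}(y)=\min_i\mathrm{dist}(y_i,2^{-k'}\mathbb Z),\qquad G=\{y:\mathrm{dist}(y)\geq5\gamma\}.
\]
A union bound over the coordinates gives $\lambda(G)\geq1-2^{-r}$.

By Lemma~\ref{lem:words}, choose $t_l$ with $|t_l-2^{-l}|\leq\gamma/k'$ for $1\leq l\leq k'$. The translations by $\pm t_l\mathbf e_i$ are words of length at most some $L=O(K+r)$. Define
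\[
\psi(y)=\min\Big(1,\Big(\gamma^{-1}\min_i\min(y_i,2^{-k'}-y_i)-3\Big)^+\Big),\qquad
\psi_c(y)=\psi\Big(y-\sum_{i,l}c_{i,l}\,t_l\,\mathbf e_i\Big).
\]
Each coordinate of the shift is within $\gamma$ of the corner of the cell $c$. The bumps $\psi_c$ therefore have three properties:
\begin{enumerate}
\item[(a)] $\psi_c$ vanishes outside the cell $c$, and wherever $\mathrm{dist}\leq2\gamma$;
\item[(b)] $\psi_c=1$ on the part of the cell $c$ that lies in $G$;
\item[(c)] if $j=(i,l)$ and $c_j=0$, the translation by $t_l\mathbf e_i$ carries $\psi_c$ exactly to $\psi_{c^j}$.
\end{enumerate}
For a function $g$ on the cube, write $[g]=\sum_cg(c)\psi_c$. By (a), $[1]\leq1$.

\begin{lemma}\label{lem:embed}
Consider a chain of size $S$ and length $H$. Let $\theta=1-2^{-h}$ for an integer $h\geq1$, or let $\theta=1$ and $h=1$. There is a network of size $\poly(S,r,h)$ such that, everywhere,
\begin{equation}\label{eq:embed}
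\fin-\theta^{-1}\fout\geq\theta^{LH}[\rho_H]-[\rho_0].
\end{equation}
Moreover, $\int\fout\,d\lambda\leq LH\,2^{-K}\sum_c\rho_0(c)$.
\end{lemma}

\begin{proof}
\emph{Fluxes on the cube.} At step $t$, with $j=j_t$, let
\[
g_t(c)=\big(\rho_t(c^j)-\rho_{t-1}(c^j)\big)^+,\qquad g_t'(c)=g_t(c^j).
\]
These are the masses sent and received by $c$. If $\rho_t(c)>\rho_{t-1}(c)$, then \eqref{eq:chain} gives $g_t(c)=0$, while $g_t'(c)=\rho_t(c)-\rho_{t-1}(c)$. Otherwise $g'_t(c)=0$, and \eqref{eq:chain} gives $g_t(c)\leq\rho_{t-1}(c)-\rho_t(c)$. In both cases,
\[
g_t\leq\rho_{t-1}\qquad\text{and}\qquad\rho_{t-1}-g_t+g_t'\geq\rho_t .
\]
With $\Theta=\theta^L$, it follows that $\rho_{t-1}-g_t+\Theta g'_t\geq\Theta\rho_t$. Multiply by $\Theta^{t-1}$ and sum over $t$:
\begin{equation}\label{eq:tele}
\sum_{t=1}^H\Theta^{t-1}(\Theta g_t'-g_t)\geq\Theta^H\rho_H-\rho_0 .
\end{equation}

\emph{The flow.} Let $j_t=(i,l)$, and split $g_t=g_t^0+g_t^1$ according to the value of that bit. Apply Lemma~\ref{lem:macro} to $\Theta^{t-1}[g_t^0]$ with the word for $t_l\mathbf e_i$, and to $\Theta^{t-1}[g_t^1]$ with the word for $-t_l\mathbf e_i$. By (c), and since these words have length at most $L$, the two flows together contribute at least $\Theta^{t-1}[\Theta g'_t-g_t]$ to $\fin-\theta^{-1}\fout$.

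Let $u$ be the sum of these $2H$ flows. The expression $\fin-\theta^{-1}\fout$ is linear in $u$, so overlaps between their supports do not matter, and \eqref{eq:tele} gives \eqref{eq:embed}. For the total mass, use $g_t\leq\rho_{t-1}$, $\int\psi_c\,d\lambda\leq2^{-K}$, and the fact that $\sum_c\rho_t(c)$ does not increase with $t$.

\emph{The network.} Each $u_i$ is a sum of at most $2HL$ terms $\theta^v[g]\circ w^{-1}$. Here $v\leq HL$, $w$ is a word of length at most $L$, and $g\geq0$ has a circuit of size $\poly(S)$. Minima and Boolean gates cost $O(1)$ nodes. Multiplication by a dyadic constant costs a number of nodes linear in its length. It remains to compute $[g]\circ w^{-1}$ exactly.

First compute $\tilde y=w^{-1}y+2^L(1,\dots,1)$ in $\mathbb R^d$, without reducing modulo one. Then $\tilde y\in[0,2^{L+1}]^d$. The folds $v\mapsto\min(v,2^{l+1}-v)$, applied for $l=L,L-1,\dots,-k'-1$, compute the distance of a coordinate to $2^{-k'}\mathbb Z$. This gives the gate
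\[
\chi=\min\big(1,(\mathrm{dist}(\tilde y)/\gamma-1)^+\big).
\]
It vanishes when $\mathrm{dist}(\tilde y)\leq\gamma$, and equals one when $\mathrm{dist}(\tilde y)\geq2\gamma$.

Next extract the digits of each coordinate, for $l=L,\dots,-k'$. From the current remainder $v$, compute the digit $\min(1,(v-2^l)^+/\gamma)$ and subtract $2^l$ times that digit. If $\mathrm{dist}(\tilde y)>\gamma$, all digits are correct. From them we compute $\tilde y$ modulo one, its cell $c$, the value of $\psi_c$ there, and the binary digits $b_l$ of $g(c)=\sum_l2^lb_l$. Clip the computed $\psi_c$ and $b_l$ to $[0,1]$, and output
\[
\sum_l2^l\big(\min(\chi,\psi_c)+b_l-1\big)^+ .
\]
If $\mathrm{dist}(\tilde y)>\gamma$, then $\min(\chi,\psi_c)=\psi_c$ by (a), and the output is $g(c)\psi_c$. If $\mathrm{dist}(\tilde y)\leq\gamma$, the output is zero whatever digits were computed, and so is $[g](\tilde y)$ by (a). Every step uses polynomially many nodes.
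\end{proof}

\subsection{Conclusion of the Proof}

Append fewer than $d$ latent bits, uniform under both generator and encoder, so that $d$ divides $K$. This leaves the ELBO unchanged and at most doubles $K$. Place $x$ in the first $k$ digits of the coordinates, and $z$ in the next $k'-k$.

Take the chain of Lemma~\ref{lem:cube}. Apply Lemma~\ref{lem:embed} with $\varepsilon/(8LH)<1-\theta\leq\varepsilon/(4LH)$, so that $\theta^{LH}\geq e^{-\varepsilon/2}$. Since $[\rho_0]=[1]\leq1$, inequality \eqref{eq:embed} gives
\[
e_u\geq(\theta^{-1}-1)\fout+e^{-\varepsilon/2}[\rho_H]\geq0 .
\]
This proves (i), by Theorem~\ref{thm:sampling}. Together with (b) and Lemma~\ref{lem:cube}, it proves (ii).

For (iii), Theorem~\ref{thm:sampling} gives $\E\tau\leq1+LH=O(K(K+r))$. At every state the sampler continues with probability $\fout/(\fout+e_u)\leq\theta$, so $\Prob(\tau>T)\leq\theta^T$.

In a family of models, each parameter bit is supplied by a constant node, and all other nodes are common. \qed

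\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take $K=r=d$ and the chain $\rho_t(c)=2^{d-t}\mathbf 1(c_{t+1}=\dots=c_d=0)$, for $0\leq t\leq d$. Apply Lemma~\ref{lem:embed} with $\theta=1$, and multiply the flow by $2^d$ to get $u^0$. Let $Q$ be the cell $c=0$. Then $e_{u^0}\geq1$ outside $Q$, and $e_{u^0}\geq2^d$ on $G\setminus Q$.

With probability at least $1-5n2^{-d}$, no $y_i'$ lies in $Q$ and every $y_i$ lies in $G\setminus Q$. In that case $\widehat{\mathcal L}(u^0)\leq-d\log2$. On the other hand, $\widehat{\mathcal L}(u)\geq-\log(\frac1n\sum_ie_u(y_i))$. The average inside has mean at most $2$, so it is less than $2^d$ with probability at least $1-2^{1-d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}

\begin{lemma}\label{lem:erm}
Let $(X_v)_{v\in\U}$ be finitely many integrable functions of an observation, and let $\overline X_v$ be their averages over $n$ independent observations. For $\eta>0$ put $\Psi(v)=-\log\E e^{-\eta X_v}$, assumed finite. Every data-dependent choice $\widehat v\in\U$ satisfies
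\[
\E\Psi(\widehat v)\leq\eta\,\E\overline X_{\widehat v}+\frac{\log|\U|}n .
\]
\end{lemma}
\begin{proof}
For fixed $v$, the variable $\exp(n\Psi(v)-n\eta\overline X_v)$ has mean one. At $\widehat v$ its mean is thus at most $|\U|$. Apply Jensen's inequality.
\end{proof}

For an observation $(y,\omega)$ with $y\sim\kappa$, let
\[
X_v=\log\frac{\kappa(y)}{\sigma+(1-\sigma)W_v(y,\omega)},\qquad\mathcal E(v)=\E X_v .
\]
Then $\widehat u$ minimizes $\overline X_v$ over $\U$. By Lemma~\ref{lem:unbiased}, $\bar\nu_v\geq\sigma+(1-\sigma)\E_\omega W_v$. Consequently
\begin{equation}\label{eq:three}
X_v\leq2R,\qquad\E e^{-X_v}\leq1,\qquad\KL(\kappa\,\|\,\bar\nu_v)\leq\mathcal E(v),
\end{equation}
the last by Jensen's inequality in $\omega$. These hold for every flow, whatever its defect.

\emph{Lower bound on $\Psi$.} Let $g(x)=e^{-x}-1+x$ and $\eta\in(0,1]$. We claim that
\[
g(\eta x)\leq\eta^2(1+R)\,g(x)\qquad\text{for }x\leq2R .
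\]
For $x\leq0$ this follows from the power series of $g$, whose terms are nonnegative. For $x\geq0$ it follows from $x^2/(2+x)\leq g(x)\leq x^2/2$. By \eqref{eq:three}, $\E g(X_v)\leq\mathcal E(v)$. With $\eta=a/(1+R)$ we obtain
\[
\E e^{-\eta X_v}=1-\eta\,\mathcal E(v)+\E g(\eta X_v)\leq1-\eta(1-a)\,\mathcal E(v).
\]
Hence $\Psi(v)\geq\eta(1-a)\mathcal E(v)$. For any fixed $u\in\U$ we have $\overline X_{\widehat u}\leq\overline X_u$, so Lemma~\ref{lem:erm} gives
\begin{equation}\label{eq:oracle}
(1-a)\,\E\,\KL(\kappa\,\|\,\bar\nu_{\widehat u})\leq\mathcal E(u)+\frac{(1+R)\log|\U|}{a\,n}.
\end{equation}

\emph{The comparison flow.} Let $u$ be the network of Theorem~\ref{thm:main}. It has no defect, so $W_u=e_u(y)\mathbf 1_{\tau'\leq T}$. By Lemma~\ref{lem:unbiased},
\[
\int e_u(y)\,\Prob(\tau'>T\mid y)\,d\lambda(y)=\Prob(\tau>T).
\]
On the event $\tau'>T$, the variable $X_u$ exceeds $\log(\kappa/(\sigma+(1-\sigma)e_u))$ by at most $e_u/\sigma$. Off that event the two are equal. Since $\kappa/\sigma\leq2^{2R}$,
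\[
\mathcal E(u)\leq\KL\big(\kappa\,\|\,\sigma+(1-\sigma)e_u\big)+2^{2R}\,\Prob(\tau>T).
\]
By (iii) and the choice of $T$, the last term is at most $2^{-R}\leq\varepsilon$. Corollary~\ref{cor:kl} gives $\mathcal E(u)\leq\Delta_\kappa+5\varepsilon$, and \eqref{eq:oracle} concludes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Constants may now depend on $d$, the moves, $\beta$, $C_0$ and $b$. Let $\mathcal P_j$ be the space of real polynomials of mean zero and degree at most $2^j$. On the torus these are trigonometric polynomials, with that degree in each variable. In both cases $\dim\mathcal P_j\leq C2^{jd}$.

\begin{lemma}\label{lem:solve}
There are linear maps $f\mapsto v^j(f)$, from $\mathcal P_j$ to $p$-tuples of polynomials, such that
\[
\sum_i\big(v_i^j(f)\circ\Phi_i^{-1}-v_i^j(f)\big)=f,\qquad\|v^j(f)\|_\infty\leq C(j+1)^C\|f\|_\infty .
\]
\end{lemma}

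\begin{proof}
\emph{Torus.} Let $U_t$ denote translation of functions by $t$. The operator
\[
\prod_{i\leq d}\ \prod_{1\leq l\leq j+1}\tfrac12\big(I+U_{2^{-l}\mathbf e_i}\big)
\]
averages over $2^{-j-1}\mathbb Z^d/\mathbb Z^d$, so it vanishes on $\mathcal P_j$. Replace each $2^{-l}$ by its approximation from Lemma~\ref{lem:words}, and call the product $Q$. Each factor preserves $\mathcal P_j$ and has norm at most one for $\|\cdot\|_\infty$. By Bernstein's inequality, the norm of $Q$ on $\mathcal P_j$ is at most $2\pi\,2^jd(j+1)2^{-P}$. This is at most $1/2$ for some $P=O(j+1)$.

Hence $f=(Q-I)g$, with $g$ linear in $f$ and $\|g\|_\infty\leq2\|f\|_\infty$. Telescoping the product writes $f$ as a sum of $d(j+1)$ terms $(U_t-I)g'$. In each of them $\|g'\|_\infty\leq\|f\|_\infty$, and the translation by $t$ is a word of length $O(j+1)$. Apply Lemma~\ref{lem:macro} with $\theta=1$ to each term.

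\emph{Sphere.} Let $Qf=\frac12f+\frac1{2p}\sum_if\circ\Phi_i^{-1}$. We use the following theorem of \citet{varju2013}. For a lazy symmetric walk generating a dense subgroup of a compact connected semisimple Lie group, the averaging operator has norm at most $1-c/\log^C(2+D)$ in each nontrivial irreducible representation whose highest weight has norm at most $D$.

The group $\mathrm{SO}_{d+1}(\mathbb R)$ is semisimple for $d\geq2$. So $Q$ has $L^2$ norm at most $1-c(j+1)^{-C}$ on $\mathcal P_j$. On that space $\|f\|_\infty\leq(\dim\mathcal P_j)^{1/2}\|f\|_2$, and therefore
\[
\|Q^tf\|_\infty\leq\min\big(1,\ C2^{jd/2}e^{-ct(j+1)^{-C}}\big)\,\|f\|_\infty .
\]
Thus $g=-\sum_{t\geq0}Q^tf$ satisfies $(Q-I)g=f$ and $\|g\|_\infty\leq C(j+1)^{C+1}\|f\|_\infty$. Take $v_i^j(f)=g/(2p)$ for all $i$.
\end{proof}

\emph{Approximation.} Jackson's theorem gives polynomials of degree at most $2^j$ within $C2^{-j\beta}$ of $\kappa$ in the uniform norm (see \citealp{ragozin1971}, for spheres). Normalize their means to one and take differences. This yields
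\[
\kappa=1+\sum_{j\geq0}\kappa_j,\qquad\kappa_j\in\mathcal P_j,\qquad\|\kappa_j\|_\infty\leq C2^{-j\beta}.
\]
By Lemma~\ref{lem:solve}, there is $B\geq1$ with $\sum_j\|v^j(\kappa_j)\|_\infty\leq B/2$ for all $\kappa\in\mathcal H(\beta,C_0)$.

Choose $J$ with $2^J\asymp(n/\log n)^{1/(2\beta+d)}$. Let $\mathcal V_n$ be spanned by the constants and the functions $v_i^j(f)$, for $j\leq J$ and $f\in\mathcal P_j$. It does not depend on $\kappa$, and by linearity its dimension is $O(2^{Jd})$. Let $\U_n$ be the feasible set of the program. Theorem~\ref{thm:sampling} gives $\E\tau\leq1+pB$ for each of its elements. The loss is convex on $\U_n$ because $u\mapsto e_u$ is affine.

Adding a constant to all the $u_i$ does not change $e_u$. Hence
\[
u^*=\frac B2+\sum_{j\leq J}v^j(\kappa_j)
\]
belongs to $\U_n$ and satisfies $\|e_{u^*}-\kappa\|_\infty\leq C2^{-J\beta}$. We may assume $n$ large, since $\TV\leq1$. Then $e_{u^*}\geq1/(2C_0)$, so
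\begin{equation}\label{eq:approx}
\KL(\kappa\,\|\,e_{u^*})\leq\int\frac{(\kappa-e_{u^*})^2}{e_{u^*}}\,d\lambda\leq C2^{-2J\beta}.
\end{equation}

\emph{Estimation.} Take a $1/(2pn)$-net $\U'\subset\U_n$ for the uniform norm, with $\log|\U'|\leq C2^{Jd}\log n$. For $v\in\U'$ and an observation $(y,y')\sim\kappa\otimes\lambda$, put
\[
h_v=e_v^++\frac1n,\qquad X_v=\log\frac{\kappa(y)}{h_v(y)}+b\,e_v^-(y'),\qquad
\mathsf H_v^2=\int\big(\sqrt\kappa-\sqrt{h_v}\big)^2d\lambda .
\]
Let $\widehat v\in\U'$ be nearest to $\widehat u$. Then $\|e_{\widehat v}-e_{\widehat u}\|_\infty\leq1/n$, so $h_{\widehat v}\geq e_{\widehat u}^+$ and $e^-_{\widehat v}\leq e^-_{\widehat u}+1/n$. Since $\widehat{\mathcal L}(\widehat u)\leq\widehat{\mathcal L}(u^*)$ and $u^*$ has no defect,
\begin{equation}\label{eq:emp}
\E\overline X_{\widehat v}\leq\KL(\kappa\,\|\,e_{u^*})+b/n .
\end{equation}

Let $\eta=1/(2bpB)\leq1/2$ and $\delta_v=\int e_v^-\,d\lambda$, so that $\int h_v\,d\lambda=1+\delta_v+1/n$. The weighted inequality of arithmetic and geometric means gives $\kappa^{1-\eta}h_v^\eta\leq(1-2\eta)\kappa+2\eta\sqrt{\kappa h_v}$. Therefore
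\[
\int\kappa^{1-\eta}h_v^\eta\,d\lambda\leq1+\eta\big(\delta_v+1/n-\mathsf H_v^2\big).
\]
Also $e_v^-\leq pB$, and $e^{-x}\leq1-3x/4$ on $[0,1/2]$. As $b\geq2$,
\[
\int\exp(-\eta b\,e_v^-)\,d\lambda\leq1-\tfrac32\eta\,\delta_v .
\]
The product of these two integrals is $\E e^{-\eta X_v}$, so $\Psi(v)\geq\eta(\mathsf H_v^2-1/n)$. Lemma~\ref{lem:erm}, with \eqref{eq:approx} and \eqref{eq:emp}, now gives
\[
\E\,\mathsf H_{\widehat v}^2\leq C\Big(2^{-2J\beta}+\frac{2^{Jd}\log n}n\Big)\leq C\Big(\frac{\log n}n\Big)^{2\beta/(2\beta+d)} .
\]

Finally, $\nu_{\widehat u}\leq e^+_{\widehat u}\leq h_{\widehat v}$ by Theorem~\ref{thm:sampling}. By the Cauchy--Schwarz inequality,
\[
\TV(\nu_{\widehat u},\kappa)=\int(\nu_{\widehat u}-\kappa)^+d\lambda\leq\|h_{\widehat v}-\kappa\|_1\leq\mathsf H_{\widehat v}\,(2+\mathsf H_{\widehat v}).
\]
Taking expectations completes the proof. \qed

\end{document}
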